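# Shell Sketches: Optimal Error Curves for Similarity Estimation with an Unsketched Query

Claude

*Autonomous unpublished manuscript*

A quantized database stores each set in $B$ bits, while the query set is available in full. The accuracy of such a sketch is a curve: its mean squared error as a function of the true similarity. We study the best curves over *all* sketches, with shared randomness, as $B\to\infty$ in a universe much larger than $B$.

We prove a conservation law. If a sketch estimates the angle $\theta$ between sets of arbitrary sizes with mean squared error $V(\theta)/B$, for a continuous $V$, then
$$\int_0^{\pi/2}\frac{\sin 2\theta}{(1+\cos^2\theta)^2}\,\frac{d\theta}{V(\theta)}\le \ln 2 .$$
A curve meeting this bound with equality is achievable if and only if it is an operator monotone function of $\tan^2\theta$. The sketches achieving these curves are simple, though their encoding time is exponential in $B$.

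It follows that the minimax squared error for the Euclidean distance between unit vectors is $(\pi/(8\ln2)+o(1))/B$. For Jaccard similarity with known set sizes we do not find the exact constant, but we place it between $0.423$ and $0.457$.

Additional Key Words and Phrases: sketching, quantization, minhash, asymmetric estimation, one-way communication, operator monotone functions

## 1 INTRODUCTION

Large collections of sets are usually searched through short sketches such as MinHash [2]. Only the database has to be compressed, so the estimator may look at the whole query. This *asymmetric* estimation is standard for Euclidean data [8]. The Minner paper [1] brought it to MinHash, comparing estimators by their variance curves and by the maximum of the curve, the global risk. Among its open problems is to find the best sketch for sets in general.

The difficulty is that the encoder does not know how similar the query will be. A sketch tuned to one similarity can be useless at another, so a satisfying answer has to say how accuracy is traded between similarities.

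We use the following model. A *$B$-bit sketch* maps a set $Y\subseteq[u]$ and a shared random seed to $B$ bits. The estimator sees these bits, the seed, the size $|Y|$ and the query $X\subseteq [u]$. The sets are arbitrary and nonempty, and errors are averaged over the seed only. **Throughout, $B\to\infty$ and $u/B\to\infty$.** We write
$$a=\frac{|X\cap Y|}{\sqrt{|X||Y|}}=\cos\theta,\qquad \tau=\tan^2\theta=a^{-2}-1 .$$
Once the sizes are known, the cosine $a$ determines the overlap and the Jaccard similarity.

**Definition 1.** A continuous curve $V:(0,\pi/2)\to(0,\infty)$ is *achievable* if there are $B$-bit sketches and estimators $T$ with
$$E(T-\theta)^2\le(1+o(1))V(\theta)/B,$$
uniformly over all pairs whose angle lies in any fixed compact subinterval. The *price* of $V$ is
$$\operatorname{price}(V)=\frac1{\ln2}\int_0^{\pi/2}\frac{\sin2\theta}{(1+\cos^2\theta)^2}\frac{d\theta}{V(\theta)}=\frac1{\ln 2}\int_0^\infty\frac{d\tau}{(2+\tau)^2\,V}.$$

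A function $f$ on an interval is *operator monotone* if $A\preceq A'$ implies $f(A)\preceq f(A')$ for all Hermitian matrices with spectra in that interval.

### 1.1 Results

**Theorem 1.**

1. *Every achievable curve has price at most $1$.*
2. *A curve of price exactly $1$ is achievable if and only if it is an operator monotone function of $\tan^2\theta$.*

Thus each operator monotone shape has an exactly known cost in bits. Examples are $\tan^\gamma\theta$ and $\sin^\gamma\theta$ for $0\le\gamma<2$. No sketch can improve on one of these optimal curves at some angle without losing at another.

**Theorem 2.** *Let the global risk be the smallest worst-case mean squared error of a $B$-bit sketch.*

1. *For the Euclidean distance between unit vectors in $\mathbb R^u$, the global risk is $\big(\frac{\pi}{8\ln 2}+o(1)\big)/B$. The same holds for normalized indicator vectors of sets.*
2. *For the Jaccard similarity, the global risk lies between $(0.423-o(1))/B$ and $(0.457+o(1))/B$.*

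| | Euclidean distance | Jaccard similarity |
|---|---|---|
| $b$-bit MinHash [9], best $b$ | – | 0.889 |
| Maximum of Gaussians [7] | 0.721 | 0.518 |
| Shell sketch | 0.567 | 0.457 |
| Lower bound for all sketches | 0.567 | 0.423 |

Table 1. Global risk times $B$. The first two rows are the maxima of the known asymptotic variance curves.

These results concern space only. Theorem 1 describes the curves that attain the bound, and not all achievable curves. Its lower bound uses queries whose size differs from that of the stored set.

#### 1.1.1 Why a conservation law holds

Add noise gradually to the stored set. The information between the sketch and the noisy copy falls from at most $B$ bits to zero. Our main inequality bounds the Fisher information at noise level $\tau$ by the rate of this fall at level $\tau/2$. Integrating over $\tau$ gives the law.

The inequality loses nothing on statistics of degree one or two, and it loses on all higher degrees. The first fact suggests the optimal sketch. The second forces operator monotonicity.

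## 2 BACKGROUND AND RELATED WORK

### 2.1 Sketches and lower bounds

Pagh, Stöckel and Woodruff [12] showed that $b$-bit MinHash [9] is optimal up to constant factors for the intersection of two sets. For cardinality estimation, Pettie and Wang [13] compared Fisher information and entropy, averaged over scales, and found the optimum among linearizable sketches.

The closest work is on estimating the correlation $\rho$ of long Gaussian or binary sequences. Hadar and Shayevitz [7] send the index of the largest sample. Hadar, Liu, Polyanskiy and Shayevitz [6] proved that its risk of $(1+o(1))/(2B\ln2)$ is minimax, even with interaction. Near a known $\rho$ they bound the risk between $(1-|\rho|)^2/(2B\ln 2)$ and $(1-\rho^2)^2/(2B\ln2)$. The scheme of [7] corresponds to the constant curve in Theorem 1, and our sketch extends it.

The minimax bound of [6] comes from the single point $\rho=0$. No argument at a single similarity can prove Theorem 2, because their local upper bound never exceeds $0.43/B$ for distance or $0.33/B$ for Jaccard similarity.

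### 2.2 Tools

The differentiation in Lemma 2 is that of the area theorem in coding theory [10]. The Jaccard lower bound uses a weighted form of a thermodynamic uncertainty relation, which bounds Fisher information by entropy production; see [11]. We prove the versions we need, and use two classical results without proof.

**Loewner's theorem** [4, 14]. For a real function $f$ on an open interval, the following are equivalent:

- $f$ is operator monotone.
- $f$ is $C^1$, and every matrix $\big[\frac{f(t_i)-f(t_j)}{t_i-t_j}\big]$, with diagonal $f'(t_i)$, is positive semidefinite.
- $f$ continues analytically to the upper half-plane with nonnegative imaginary part.

Moreover, a positive $f$ on $(0,\infty)$ is operator monotone exactly when
$$\frac1{f(\tau)}=m_0+\int_{[0,\infty)}\frac{\mu(dD)}{D+\tau/2}\tag{1}$$
for some $m_0\ge0$ and some positive measure $\mu$.

**The van Trees inequality** [5]. Take a smooth family of positive distributions on a finite set, with Fisher information $J(\kappa)$. Let $\pi$ be a smooth prior density on an interval, vanishing at the endpoints. For every estimator $T$ of a smooth function $\Theta$,
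$$\int E_\kappa(T-\Theta(\kappa))^2\,\pi\ \ge\ \frac{(\int\Theta'\pi)^2}{\int J\pi+\int\pi'^2/\pi}.$$

## 3 THE SHELL SKETCH

The sketch works for unit vectors $x,y$ of any dimension, with $a=\langle x,y\rangle\in[-1,1]$. For sets we use normalized indicator vectors. Like SimHash [3], it starts from Gaussian projections. It searches for a projection under which $y$ lands in prescribed thin shells, and stores only which projection that was.

### 3.1 Construction

Fix finitely many numbers $m_0,m_l,D_l>0$ with $D_l\ne1$, and put
$$G(\tau)=m_0+\sum_{l\ge1}\frac{m_l}{D_l+\tau/2}.\tag{2}$$
Direct integration gives
$$\operatorname{cost}(G):=\int_0^\infty\frac{G(\tau)\,d\tau}{(2+\tau)^2}=\frac{m_0}2+\sum_l m_l\frac{D_l-1-\ln D_l}{2(D_l-1)^2}.\tag{3}$$
Let $n$ be large and let $n_l=\lceil m_ln/(D_l-1)^2\rceil$. Split a vector $z$ of dimension $1+\sum_l n_l$ into a scalar $z_0$ and blocks $z_l\in\mathbb R^{n_l}$. Call $z$ *good* if
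$$0\le z_0-\sqrt{m_0n}\le n^{-3}\qquad\text{and}\qquad 0\le\|z_l\|^2-D_ln_l\le n^{-3}\ \text{ for all } l.$$
Let $p_n$ be the probability that a standard Gaussian vector is good.

**Definition 2 (Shell sketch).** The seed specifies $\lceil n/p_n\rceil$ independent standard Gaussian matrices. The sketch of $y$ is the index of the first matrix $\Phi$ for which $\Phi y$ is good, or the first index if there is none.

### 3.2 Analysis

We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for norms of random variables.

**Proposition 1.** *The shell sketch uses $(\operatorname{cost}(G)+o(1))\,n/\ln2$ bits. It has an estimator $\hat a\in[-1,1]$ such that, uniformly over all pairs of unit vectors,*
$$\|\hat a-a\|_2\le(1+o(1))\sqrt{\frac{1-a^2}{nG(\tau)}}+O(n^{-3}),\qquad\|\hat a-a\|_4=O(n^{-1/2}).$$

*Proof.* The Gaussian and chi-squared densities give
$$-\ln p_n=\frac{m_0n}2+\sum_l\frac{n_l}2(D_l-1-\ln D_l)+O(\ln n).$$
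With (3) this gives the size. The search fails with probability at most $e^{-n}$, which is negligible, so we condition on success and on $z=\Phi y$.

The search only looks at projections of $y$. Hence $W=\Phi x$ is distributed as $az+\sqrt{1-a^2}\,N$, with $N$ standard Gaussian. Define
$$T_0=\frac{W_0}{\sqrt{m_0n}},\qquad T_l=\frac{\|W_l\|^2-n_l}{n_l(D_l-1)},\qquad c_l(a)=D_la^2+\frac{1-a^2}2 .$$
The statistics are independent. Their means are $a+O(n^{-3})$ and $a^2+O(n^{-3})$, and
$$\operatorname{Var}T_0=\frac{1-a^2}{m_0n},\qquad \operatorname{Var}T_l=(1+o(1))\frac{4(1-a^2)c_l(a)}{m_ln}.$$
The total deviation $\mathcal E=|T_0-a|+\sum_l|T_l-a^2|$ satisfies $\|\mathcal E\|_4=O(\sqrt{(1-a^2)/n}+n^{-3})$.

As a function of $a$ we have $G=m_0+\sum_l m_la^2/c_l$. The weights $w_l(a)=m_la/(2c_lG)$ are therefore smooth on $[-1,1]$. Let $t$ be $T_0$ clipped to $[-1,1]$, and let $\hat a$ be
$$t+\sum_lw_l(t)(T_l-t^2),$$
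clipped in the same way. Since $1-2a\sum_lw_l(a)=m_0/G$, the error before the last clipping is
$$\frac{m_0}G(t-a)+\sum_lw_l(a)(T_l-a^2)+O(\mathcal E^2).$$
We have $|t-a|\le|T_0-a|$, and the terms of the sum are independent of $t$ and centred up to $O(n^{-3})$. The variances add up to
$$(1+o(1))\frac{1-a^2}{nG^2}\Big(m_0+\sum_l\frac{m_la^2}{c_l}\Big)=(1+o(1))\frac{1-a^2}{nG}.$$
This proves the first bound. The second follows from $|\hat a-a|=O(\mathcal E)$. □

By Taylor's theorem, a bounded function $\Theta$ with bounded first and second derivatives near $a$ can be estimated with
$$E(\Theta(\hat a)-\Theta(a))^2\le\frac1n\Big(\frac{(1-a^2)\Theta'(a)^2}{G(\tau)}+o(1)\Big).\tag{4}$$
For $\Theta=\arccos$ the main term is $1/(nG)$.

*Proof of "if" in Theorem 1(2).* Write $1/V$ in the form (1). The price is finite, so $\mu(\{0\})=0$. Restrict $\mu$ to a large compact subset of $(0,\infty)$, move its mass upwards to a fine grid avoiding $1$, and add $\varepsilon$ to $m_0$.

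This gives a function $G$ of the form (2) with $\operatorname{cost}(G)\le\ln2+\varepsilon$. It satisfies $G\ge(1-\varepsilon)/V$ on any prescribed compact interval. Apply (4) with the largest $n$ that fits in $B$ bits. Finally, let $\varepsilon\to0$ and let the interval grow, both slowly with $B$. □

## 4 ANALYSIS OF ARBITRARY SKETCHES

### 4.1 Random sets and noisy copies

Fix any sequence of sketches. By restricting the universe we may assume $u\le B^2$. Let $M$ consist of the encoding map selected by the seed, its value on $Y$, and $|Y|$. Then $M$ has finitely many values, and for any distribution of $Y$,
$$I(M;Y)\le B\ln2+\ln(u+1)=(\ln2+o(1))B .$$
Averaging over the rest of the seed, we may assume that the estimator is a function of $(M,X)$.

Let $\omega=\sqrt{u/B}\to\infty$. A *noise level* is a pair $\sigma=(s,\alpha)$ with $0<\alpha<s$. For such a pair, and for $\sigma=(0,0)$, define
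$$P_\sigma(z)=\omega\big(1+s+(1+\alpha)z\big)-z^2 .$$
This polynomial has one negative and one positive root. For each $\xi$ between the roots there is exactly one distribution on the roots with mean $\xi$. Its variance is $P_\sigma(\xi)$.

Draw $y_1,\dots,y_u$ independently on the roots of $P_{(0,0)}$ with mean zero, and let $Y=\{i:y_i>0\}$. Since $y_i^2=\omega(1+y_i)$, we have
$$y_i>-1\qquad\text{and}\qquad P_\sigma(y_i)=\omega(s+\alpha y_i)>0 .$$
The *noisy copy* $Z^\sigma$ has coordinates that are independent given $(y,M)$, with $Z_i^\sigma$ drawn on the roots of $P_\sigma$ with mean $y_i$. Put
$$\xi_i=E[\,y_i\mid M,(Z^\sigma_j)_{j\ne i}],\qquad\langle f\rangle_\sigma=\frac1{\omega B}\sum_iEf(\xi_i),\qquad\psi_k(x)=\frac{x^2}{1+kx},$$
where $0<k<1$ and $x\ge-1$.

**Lemma 1.** *If $\alpha_1\le\alpha_2$ and $\frac{1+s_1}{1+\alpha_1}\le\frac{1+s_2}{1+\alpha_2}$, then $\langle f\rangle_{\sigma_2}\le\langle f\rangle_{\sigma_1}$ for all convex $f$.*

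*Proof.* A root $z$ of $P_{\sigma_1}$ satisfies
$$0\le z^2=\omega(1+\alpha_1)\Big(\frac{1+s_1}{1+\alpha_1}+z\Big),$$
so $P_{\sigma_2}(z)\ge0$. We can thus obtain $Z^{\sigma_2}$ by rounding each coordinate of $Z^{\sigma_1}$ without bias. The new $\xi_i$ is a conditional expectation of the old one, and Jensen's inequality applies. □

### 4.2 Counting the bits

A *path* is a smooth function $\alpha(s)$ on $(0,\infty)$ with
$$0<\alpha<s\qquad\text{and}\qquad0\le\alpha'\le b,\quad\text{where } b=\frac{1+\alpha}{1+s}.$$
Along a path we write $\bar k=(2b-\alpha')/3$. We also put $d\nu=ds/(2(1+s)^2)$.

**Lemma 2.** *For each path there are convex functions $\Delta_s\ge0$ on $[-1,\infty)$, independent of $B$ and vanishing exactly at $0$, such that*
$$\int_0^\infty\langle\psi_{\bar k}+\Delta_s\rangle_{(s,\alpha(s))}\,d\nu\le\ln2+o(1).$$

*Proof.* Define $\Delta_s$ by $\Delta_s(0)=\Delta_s'(0)=0$ and
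$$\Delta_s''(x)=\frac{2(1+\alpha'x)}{(1+bx)^2}-\frac2{(1+\bar kx)^3}.$$
The subtracted term is $\psi_{\bar k}''(x)$. For $x\neq0$, the function $c\mapsto\ln(1+cx)$ is strictly concave on $[0,b]$ and vanishes at $0$. Since $\alpha'+3\bar k=2b$ and $0<\bar k<b$,
$$\ln(1+\alpha'x)+3\ln(1+\bar kx)>2\ln(1+bx).$$
So $\Delta_s''(x)>0$ for $x\ne0$, and $\Delta_s$ has the stated properties.

Let $\sigma=(s,\alpha(s))$. Let $e_s(\xi)$ be the relative entropy of the distribution on the roots of $P_\sigma$ with mean $\xi$, with respect to the one with mean $0$. Then $e_s(0)=e_s'(0)=0$ and $e_s''=1/P_\sigma$. On the range of $\xi_i$ we have $0<P_\sigma(x)\le\omega(1+s)(1+bx)$, so
$$-\partial_se_s''(x)=\frac{\omega(1+\alpha'x)}{P_\sigma(x)^2}\ge\frac{\psi_{\bar k}''(x)+\Delta_s''(x)}{2\omega(1+s)^2}.$$
Integrating twice from $0$ gives $-\partial_se_s\ge(\psi_{\bar k}+\Delta_s)/(2\omega(1+s)^2)$.

Now give each coordinate its own parameter $s_i$. The $Z_i$ are independent, so
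$$I(M;Z)=I(M;(Z_j)_{j\ne i})+E\,e_{s_i}(\xi_i).$$
Neither the first term nor $\xi_i$ depends on $s_i$. Summing the partial derivatives at $s_1=\dots=s_u=s$ gives
$$-\frac d{ds}I(M;Z^\sigma)\ge\frac{B\,\langle\psi_{\bar k}+\Delta_s\rangle_\sigma}{2(1+s)^2}.$$
Integrate, and use $0\le I(M;Z^\sigma)\le I(M;Y)$. □

### 4.3 Fisher information

Fix a noise level $\sigma=(\tau,\eta)$. For $\kappa\in(0,1]$, draw each $Z_i$ on the roots of $P_\sigma$ with mean $\kappa y_i$, and let the query be $X=\{i:Z_i>0\}$. The parameter $\kappa$ changes the overlap but not the distribution of $X$.

Let $J(\kappa)$ be the Fisher information of $(M,X)$, and put $J_\sigma^*=\sup_\kappa\kappa^2J(\kappa)/B$. We first show that an accurate estimator forces $J^*_\sigma$ to be large.

**Lemma 3.** *Let $a_0=(1+\tau)^{-1/2}$ and $\lambda_0=(1+\tau)/(1+\eta)^2$. Let $\Theta(a,\lambda)$ be a bounded function of the cosine and of $\lambda=|X|/|Y|$, smooth near $(a_0,\lambda_0)$. Suppose $\Theta$ is estimated with mean squared error at most $(1+o(1))v(a)/B$, uniformly over pairs with $a$ near $a_0$, where $v>0$ is continuous. Then*
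$$\liminf_B J_\sigma^*\ge\frac{\big(a_0\,\partial_a\Theta(a_0,\lambda_0)\big)^2}{v(a_0)} .$$

*Proof.* From the roots, the densities of $Y$ and $X$ are $p\sim1/\omega$ and $p'\sim\lambda_0/\omega$. The correlation of $y_i$ and $Z_i$ is $\kappa a_0$. The cosine computed from the expected counts is therefore
$$a(\kappa)=\kappa a_0\sqrt{(1-p)(1-p')}+\sqrt{pp'}.$$
Let $\Theta_\kappa=\Theta(a(\kappa),p'/p)$, and restrict $\kappa$ to $[1-\delta,1]$ for a small $\delta$.

The counts $|X|$, $|Y|$ and $|X\cap Y|$ are binomial, with relative variance $O(\omega/u)=o(1/B)$. So the true value of $\Theta$ has mean squared distance $o(1/B)$ from $\Theta_\kappa$. Likewise, the true cosine leaves any fixed neighbourhood of $a(\kappa)$ with probability $o(1/B)$. After clipping the estimator to a bounded interval containing the range of $\Theta$, we get
$$B\,E_\kappa(T-\Theta_\kappa)^2\le v(\kappa a_0)+o(1),$$
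uniformly in $\kappa$.

Apply the van Trees inequality with a fixed cosine-squared prior on $[1-\delta,1]$, using $J(\kappa)\le BJ_\sigma^*/(1-\delta)^2$. Let $B\to\infty$ and then $\delta\to0$. □

We turn to upper bounds on $J_\sigma^*$. Below, all polynomials are multilinear in $u$ variables, with coefficients depending on $M$, and $\partial_S=\prod_{j\in S}\partial_j$. A *field* is a tuple $h=(h_1,\dots,h_u)$ of polynomials in which $h_i$ does not involve variable $i$. Every gradient $\nabla g$ is a field. Define
$$\ell(h)=\frac1B\sum_iE[y_ih_i(y)],\qquad Q_\sigma(g)=\frac1B\sum_{S\ne\emptyset}E\Big[(\partial_Sg(y))^2\prod_{j\in S}P_\sigma(y_j)\Big],$$
$$N_{\sigma,k}(h)=\frac\omega B\sum_i\sum_{S\not\ni i}E\Big[(1+ky_i)(\partial_Sh_i(y))^2\prod_{j\in S}P_\sigma(y_j)\Big].$$

**Lemma 4.** *For every noise level $\sigma$ and every $k\in(0,1)$,*
$$J_\sigma^*\le\sup_g\{2\ell(\nabla g)-Q_\sigma(g)\},\tag{5}$$
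$$\sup_h\{2\ell(h)-N_{\sigma,k}(h)\}=\langle\psi_k\rangle_\sigma .\tag{6}$$

*Proof.* Suppose $Z$ has independent coordinates with means $y_j$ and variances $v_j$. Expanding a polynomial $g$ around $y$ gives
$$Eg(Z)=g(y),\qquad Eg(Z)^2=\sum_S(\partial_Sg(y))^2\prod_{j\in S}v_j.\tag{7}$$

The Fisher information is the supremum of $2\partial_\kappa E\,U-\operatorname{Var}U$ over statistics $U$ of $(M,X)$. At a given $\kappa$, write $U=g(Z/\kappa)$ for a polynomial $g$. Under the parameter $\kappa'$ its mean is $E\,g(\kappa'y/\kappa)$. Hence $\partial_\kappa E\,U=B\ell(\nabla g)/\kappa$.

The conditional variance of $Z_j/\kappa$ is
$$\omega\big((1+\tau)\kappa^{-2}+(1+\eta)y_j\kappa^{-1}\big)-y_j^2.$$
Since $y_j>-1$ and $\eta<\tau$, this increases with $1/\kappa\ge1$, so it is at least $P_\sigma(y_j)$. By (7),
$$\operatorname{Var}U\ge E\operatorname{Var}(U\mid M,y)\ge BQ_\sigma(g).$$
Rescaling $g$ gives (5).

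For (6), apply (7) to $Z^\sigma$, and condition on $M$ and the coordinates other than $i$. This gives
$$2\ell(h)-N_{\sigma,k}(h)=\frac1B\sum_iE\big[2\xi_ih_i(Z^\sigma)-\omega(1+k\xi_i)h_i(Z^\sigma)^2\big].$$
Here $h_i(Z^\sigma)$ can be any function of the conditioning variables. Maximizing pointwise gives (6). □

We now compare the noise level $(2s,2\alpha)$ with its half. Take $\sigma=(s,\alpha)$ and $k=\alpha/s$, so that $P_\sigma(y_j)=s\,\omega(1+ky_j)$. Define the positive semidefinite quadratic forms
$$R_d(h)=\frac1B\sum_i\sum_{S\not\ni i,\ |S|=d}E\Big[(\partial_Sh_i(y))^2\prod_{j\in S\cup\{i\}}\omega(1+ky_j)\Big],$$
$$N_s=\sum_{d\ge0}s^dR_d,\qquad\widetilde N_s=\sum_{d\ge0}\frac{2^d}{d+1}s^dR_d .$$

**Proposition 2 (Half-noise inequality).**
$$2s\,J^*_{(2s,2\alpha)}\le\sup_h\{2\ell(h)-\widetilde N_s(h)\}\le\sup_h\{2\ell(h)-N_s(h)\}=\langle\psi_{\alpha/s}\rangle_{(s,\alpha)}.$$

*Proof.* Each set of size $d+1$ is counted $d+1$ times in $R_d(\nabla g)$. Hence $Q_{(2s,2\alpha)}(g)=2s\widetilde N_s(\nabla g)$, and (5) gives the first inequality after rescaling. The second follows from $2^d\ge d+1$. The equality is (6), since $N_s=N_{\sigma,k}$. □

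### 4.4 The conservation law

Proposition 2 involves $\psi_{\alpha/s}$, while Lemma 2 involves $\psi_{\bar k}$. We choose the path, and with it the sizes of the queries, so that the two agree. The *matched path* is
$$\alpha(s)=\frac{2(1+s)^2}{s^3}\int_0^s\frac{t^3}{(1+t)^3}\,dt .$$
With $k=\alpha/s$ it satisfies $\alpha'=2b-3k$, so $\bar k=k$.

To check that it is a path, let $r=k/b$. Then $r\to1/2$ as $s\to0$, and $r<1$ is equivalent to $k<1$. Differentiation gives
$$(\ln r)'=\frac{(2-3r)/k-1}{s(1+s)}.$$
This is positive at $r=1/3$ and negative at $r=2/3$, so $r$ stays strictly between these values. Hence $0<\alpha<s$, and $\alpha'=b(2-3r)$ lies in $(0,b)$.

*Proof of Theorem 1(1).* Let $F(s)=1/V(\theta)$, where $\tan^2\theta=2s$. Apply Lemma 3 to $\Theta=\arccos a$, noting that $2sa_0^2=1-a_0^2$. For every $0<\alpha<s$ we get
$$\liminf_B\,2s\,J^*_{(2s,2\alpha)}\ge F(s).\tag{8}$$
On the matched path, Proposition 2 then gives $\liminf_B\langle\psi_{\bar k}\rangle\ge F(s)$. Fatou's lemma and Lemma 2 yield $\int F\,d\nu\le\ln2$. Substituting $\tau=2s$ turns this into $\operatorname{price}(V)\le1$. □

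### 4.5 The case of equality

*Proof of "only if" in Theorem 1(2).* Now $\int F\,d\nu=\ln2$. We use the following fact twice. Suppose $f_B\ge0$, that $\liminf f_B\ge F$ pointwise, and that $\limsup\int f_B\,d\nu\le\int F\,d\nu$. Then $\int(F-f_B)_+\,d\nu\to0$ by dominated convergence. So $f_B\to F$ in $L^1(\nu)$, and almost everywhere along a subsequence.

*Step 1: Moving to a straight path.* Apply the fact to the integrand of Lemma 2 on the matched path. Along a subsequence,
$$\langle\Delta_t\rangle_{(t,\alpha(t))}\to0\quad\text{for almost every }t.$$
Now consider the path $\alpha=s/2$, and let $\bar k$ refer to it. Given $s$, choose such a $t$ small enough that Lemma 1 applies to the levels $(t,\alpha(t))$ and $(s,s/2)$. Then $\langle\Delta_t\rangle_{(s,s/2)}\to0$.

For each $\varepsilon>0$ there is a constant $C$, independent of $B$, with
$$|\psi_{1/2}-\psi_{\bar k}|\le\varepsilon\psi_{\bar k}+C\Delta_t\quad\text{on }[-1,\infty).\tag{9}$$
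Indeed, $\psi_{1/2}/\psi_{\bar k}\to1$ at $0$. Away from $0$ both functions are $O(|x|)$, while $\Delta_t(x)\ge c|x|$ by convexity.

By (8), Proposition 2 and (9), we have $\liminf\langle\psi_{\bar k}\rangle_{(s,s/2)}\ge F(s)$. Apply the fact again, using Lemma 2 for the straight path, and then use (9) once more. Along a further subsequence, $\langle\psi_{1/2}\rangle_{(s,s/2)}\to F(s)$ for all $s$ in a set $\mathcal S$ of full measure.

For $s\in\mathcal S$, both suprema in Proposition 2 thus tend to $F(s)$. On this path $k=1/2$, so the forms $R_d$ do not depend on $s$.

*Step 2: Higher degrees vanish.* Fix an interval $I=(s_0,3s_0/2)$, and let $s,t\in I\cap\mathcal S$. Let $h_s$ maximize $2\ell-\widetilde N_s$. It exists because the space is finite-dimensional and the supremum is finite. Then
$$\ell(h_s)=\widetilde N_s(h_s)\to F(s),$$
so $R_0(h_s)$ and $R_1(h_s)$ are bounded. Since the two suprema have the same limit, $(\widetilde N_s-N_s)(h_s)\to0$.

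For $d\ge2$ we have $\frac{2^d}{d+1}-1\ge\frac17(3/2)^d$. Therefore
$$\sum_{d\ge2}t^dR_d(h_s)\to0.\tag{10}$$

*Step 3: Divided differences are inner products.* We use the same letters for the associated bilinear forms. The field $h_s$ maximizes $2\ell-N_s$ up to $o(1)$. Perturbing it in a direction $h$ shows that
$$|N_s(h_s,h)-\ell(h)|\le o(1)\sqrt{N_s(h)}.$$
Take $h=h_t$, and remove the terms with $d\ge2$ by (10) and Cauchy–Schwarz. This leaves
$$R_0(h_s,h_t)+sR_1(h_s,h_t)\to F(t).$$
Exchanging $s$ and $t$ and subtracting, we get for $s\ne t$
$$R_1(h_s,h_t)\to-\frac{F(s)-F(t)}{s-t}.\tag{11}$$

For the diagonal, use $h_s$ as a candidate in the supremum of $2\ell-N_t$. By (10),
$$F(t)\ge F(s)-(t-s)R_1(h_s)-o(1).$$
Since $F$ is continuous, each limit point of $-R_1(h_s)$ is the slope of a line supporting $F$ on $I$ at $s$. Such lines exist on a dense set, so $F$ is convex on $I$. It also follows that $R_1(h_s)\to-F'(s)$ for almost every $s\in I$.

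*Step 4: Loewner's theorem.* By Step 3, the divided difference matrices of $-F$, at points from a subset of $I$ of full measure, are limits of Gram matrices. They are thus positive semidefinite.

Convolve $F$, which is locally Lipschitz, with a smooth probability density of small support. The divided difference matrices of the result are averages of translated ones. So the smoothed $-F$ is operator monotone on a slightly smaller interval. Letting the support shrink shows that $-F$ is operator monotone on $I$.

The analytic continuations from overlapping intervals coincide, so $-F$ is operator monotone on $(0,\infty)$. Inversion reverses the order of positive matrices, and hence $V=1/F$ is operator monotone in $2s=\tan^2\theta$. □

## 5 GLOBAL RISK

### 5.1 Euclidean distance

*Proof of Theorem 2(1).* The distance is $\Theta=\sqrt{2-2a}$, so $(1-a^2)\Theta'(a)^2=(1+a)/2$. Let $G_0=(1+a)/2$ with $a=(1+\tau)^{-1/2}$. Then
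$$\operatorname{cost}(G_0)=\int_0^1\frac{a(1+a)}{(1+a^2)^2}\,da=\frac\pi8 .$$

Suppose the risk on sets is at most $C/B$ along some sequence of values of $B$. Lemma 3 gives (8) with $F(s)=G_0(2s)/C$. The proof of Theorem 1(1) then yields $\pi/(8C)\le\ln2$.

For the upper bound, $G_0$ has the form (1), because
$$(1+\tau)^{-1/2}=\frac1\pi\int_1^\infty\frac{dt}{(t+\tau)\sqrt{t-1}} .$$
This integral converges at $\tau=0$, so the approximation of section 3.2 is uniform on $[0,\infty]$. We can therefore find $G\ge G_0$ of the form (2) with cost at most $\pi/8+\varepsilon$.

Add the term $10D/(D+\tau/2)$, with $D$ so small that its cost in (3) is at most $\varepsilon$. Now $G\ge5$ for $a\ge a_1$, where $a_1=(1+2D)^{-1/2}$. There are three cases.

- If $-1\le a\le a_1$, then (4) bounds the error by $(1+o(1))/n$, since $G\ge(1+|a|)/2$.
- If $a>a_1$ and $\Theta\ge1/n$, use $|\hat\Theta-\Theta|\le2|\hat a-a|/\Theta$. Proposition 1 bounds the error by $(4/5+o(1))/n$.
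- If $\Theta<1/n$, use $(\hat\Theta-\Theta)^2\le2|\hat a-a|$. The error is $o(1/n)$.

We may take $n=(1-o(1))B\ln2/(\pi/8+2\varepsilon)$. Letting $\varepsilon\to0$ finishes the proof. □

### 5.2 Jaccard similarity

The Jaccard similarity is $j=a/(L-a)$, where $L=\sqrt\lambda+1/\sqrt\lambda\ge2$ is known to the estimator.

*Proof of the upper bound in Theorem 2(2).* We have
$$(1-a^2)(\partial_aj)^2=\frac{(1-a^2)L^2}{(L-a)^4}\le\frac{4(1-a^2)}{(2-a)^4}=:G_J .$$
We use a single shell, with $D_1=3/2$:
$$G=0.304+\frac{1.742}{3+\tau}=\frac{0.304+2.35a^2}{1+2a^2}.$$
We claim that $G\ge G_J$ on $[0,1]$. Since $G$ increases in $a$ and $G_J$ decreases for $a\ge\sqrt3-1$, it is enough to consider $a\le3/4$. With $q=a^2-0.8a+0.14$, expansion gives the exact identity
$$(0.304+2.35a^2)(2-a)^4-4(1-a^2)(1+2a^2)=A_2q^2+A_1q+A_0,$$
where
$$A_2=38.478-15.04a+2.35a^2,\quad A_1=0.71802-1.704a,\quad A_0=0.0093084-0.001168a .$$
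On $[0,3/4]$ we have $A_2\ge27$, $|A_1|\le0.72$ and $A_0\ge0.008$. So $A_1^2<4A_2A_0$, which proves the claim.

By (4) the risk is at most $(1+o(1))/n$. By (3),
$$\frac{\operatorname{cost}(G)}{\ln2}=\frac{0.152+1.742\,(\frac12-\ln\frac32)}{\ln2}<0.457.\qquad\square$$

*Proof of the lower bound in Theorem 2(2).* Suppose the risk is at most $C/B$ along some sequence. We use the path $\alpha=\sqrt{1+s}-1$. On it $\bar k=\alpha'$, and the queries have $\lambda_0=1$. Write $\sigma(s)=(s,\alpha(s))$ and $m(s)=\langle\psi_{\bar k}\rangle_{\sigma(s)}$.

Differentiating the definition of $Q$ and applying (6) to multiples of $\nabla g$ gives
$$\frac d{ds}Q_{\sigma(s)}(g)=N_{\sigma(s),\alpha'}(\nabla g)\ge\frac{\ell(\nabla g)^2}{m(s)} .$$
Integrating and using (5), we get $J^*_{\sigma(\tau)}\le(\int_0^\tau ds/m)^{-1}$. With $a=(1+\tau)^{-1/2}$, Lemma 3 now implies
$$\limsup_B\int_0^\tau\frac{ds}{m(s)}\le C\,\frac{(2-a)^4}{4a^2}.\tag{12}$$

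Let $\varphi\ge0$ be continuous and nonincreasing, with bounded support. By Cauchy–Schwarz and Lemma 2,
$$\Big(\int_0^\infty\frac{\varphi\,ds}{1+s}\Big)^2\le(2\ln2+o(1))\int_0^\infty\frac{\varphi^2}m\,ds=(2\ln2+o(1))\int\Big(\int_0^\tau\frac{ds}m\Big)d(-\varphi^2)(\tau).$$
The inner integral is monotone in $\tau$, so it is bounded on the support of $\varphi$ for large $B$. We may therefore insert (12).

Take $\varphi=(\varphi_0-\varepsilon)_+$, where $\varphi_0=\min\{a/(2-a),\,2/3\}^2$ with $a=(1+s)^{-1/2}$, and let $\varepsilon\to0$. In the variable $a$ the inequality reads
$$4\Big(\int_0^{4/5}\frac{a\,da}{(2-a)^2}+\frac49\ln\frac54\Big)^2\le2C\ln2\int_0^{4/5}\frac{2a\,da}{2-a}.$$
Evaluating the integrals,
$$C\ge\frac{2\,(\frac23-\ln\frac53+\frac49\ln\frac54)^2}{(4\ln\frac53-\frac85)\ln2}>0.423.\qquad\square$$

## 6 CONCLUSION

A sketch has a fixed amount of precision to spread over the range of similarities, and the exchange rate between similarities is explicit. Shell sketches spend all of it, and every curve that does so is a limit of their curves. This settles the minimax constant for asymmetric distance estimation on the sphere. For Jaccard similarity, a single shell comes within 4% of the best possible worst-case root mean squared error.

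## 7 OPEN PROBLEMS

1. What is the exact constant for Jaccard similarity? Its target curve is not monotone in the angle, so Theorem 1(2) does not supply it.
2. Which curves of price below $1$ are achievable?
3. What is the law when the query must have the same size as the stored set?
4. Can the optimal curves be reached with fast encoding, and with query preprocessing shared across the database as in [1]?
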